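# Who Learns in a Cognitive Hierarchy? A Rounding Rule and an Unraveling Result

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study sequential social learning with two states and two actions in a cognitive hierarchy of any depth, in which each level knows the relative shares of the lower levels and overlooks everyone else. Apart from ties, the limit beliefs that arise with positive probability are exactly the fixed points of a one-dimensional rounding rule. Learning is complete if each level's share is below an explicit tolerance, even when most agents are badly misspecified. This test is also necessary when shares decline from level 2 on and there are no ties. Depth is no substitute for small levels. In a Poisson hierarchy with mean $\tau\to\infty$ and any fixed informative, non-revealing signal, the number of convergent outcomes with positive probability is $(2^e/e+o(1))^\tau$, and the set of their error rates converges to the interval $[0,1-1/e]$.

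KEYWORDS: Social learning, cognitive hierarchy, model misspecification

## 1 Introduction

To learn from a crowd, an observer needs a view of how its members think. One observer takes every choice as independent evidence. A second knows that such naive observers exist and discounts their choices. A third knows about the second, and so on. The cognitive hierarchy model of Camerer, Ho, and Chong (2004) describes such a population. Each level understands the levels below it and knows their relative shares, but is unaware of its own level and those above.

Bohren and Hauser (2017) develop a framework for misspecified learning that accommodates these beliefs, and solve an example that stops at level 3. They find that level 3 can become certain of the wrong state while level 2 learns the truth. This leaves open what pattern the example begins. In a full hierarchy, which levels end up wrong, and does adding depth eventually remove the errors?

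My first result (Theorem 1) describes the pattern. Given the long-run frequency of the wrong action, a level adopts that action when the levels below it produce too little of it to explain the data. The hierarchy therefore rounds the observed frequency, one level at a time. Apart from ties, a configuration of limit beliefs has positive probability if and only if it is the rounding of the frequency that it generates.

My second result (Theorem 2) determines when everyone learns. Each level has a tolerance, given in closed form. If learning fails, there is a highest level that fails, and its share exceeds its tolerance. Hence learning is complete when no level is too large. When shares decline from level 2 on and none equals its tolerance, the converse holds as well.

I then solve two applications. With $K$ equally common levels and a generic symmetric signal of accuracy $x$, there are $(3/2-x+o(1))K$ convergent outcomes of positive probability, and in each the mistaken levels are evenly spread through the hierarchy (Theorem 3). With Poisson shares of mean $\tau$, the number of such outcomes grows exponentially in $\tau$. Their error rates fill out $[0,1-1/e]$, whatever the fixed signal (Theorem 4). These two results identify which outcomes can occur. They do not estimate how likely each one is.

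The closest work is Bohren and Hauser (2017, 2021). The use of the expected change in log likelihood ratios to test local stability is theirs, and builds on Smith and Sørensen (2000). Their general theory has finitely many types and uses additional conditions to show that disagreement is reached and that beliefs converge. Their robustness results require every learning type to be approximately correct. In a hierarchy, I show that strictly stable disagreement is always reachable. I also obtain an exact test for complete learning that allows infinitely many types, most of them far from correct. Eyster and Rabin (2010) and Bohren (2016) study a single type that misjudges redundancy, as level 2 does, and Eyster and Rabin (2014) show that accounting for redundancy can require anti-imitation. Kübler and Weizsäcker (2004) and Penczynski (2017) give evidence of limited depth in social learning. In a different setting, Lin (2022) finds that deep Poisson hierarchies approach equilibrium play in dirty-faces games.

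The fixed points in Theorem 1 are a form of Berk–Nash equilibrium (Esponda and Pouzo 2016). The rounding rule resembles sigma-delta quantization (Daubechies and DeVore 2003) and, with equal shares, Webster's method of apportionment (Balinski and Young 1982). The proof of Theorem 4 borrows greedy expansions (Rényi 1957) and the familiar idea from expanding interval maps that growth outpaces infrequent cutting.

Section 2 sets up the model, Section 3 gives the general results, and Section 4 the applications. The longer proofs are in the Appendix.

## 2 The Framework

### 2.1 The Model

The state $\omega\in\{L,R\}$ is drawn with equal probabilities. Agents $t=1,2,\dots$ each choose $a_t\in\{L,R\}$ to maximize the perceived probability of matching it. Indifferent agents choose $L$.

**Information.** Agent $t$ sees all earlier actions and a private signal. There are no public signals. Signals are conditionally i.i.d. and correctly interpreted. Their log likelihood ratio $Z$ for $L$ against $R$ is almost surely finite and not almost surely zero. Let $G^\omega(\ell)=P(\ell+Z\ge0\mid\omega)$ and $x_\omega=G^\omega(0)$. Since $Z$ is a log likelihood ratio,

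$$G^R\le G^L,\qquad G^R(\ell)\le e^{\ell},\qquad 0<x_R<x_L<1 .$$

The signal is *symmetric with accuracy $x$* if $x_L=1-x_R=x$.

**Models of Inference.** Each agent privately and independently draws a level from $\{0,1,\dots,K\}$, where $2\le K\le\infty$. Level $k$ has share $\pi_k$, with $\pi_0\ge0$ and $\pi_k>0$ otherwise. Write

$$\Pi_k=\sum_{j<k}\pi_j,\qquad T_k=1-\Pi_k,\qquad h_k=\pi_k/T_k$$

for the share that level $k$ knows about, the share that it overlooks, and the hazard rate.

Level 0 flips a fair coin. Level 1 follows her private signal. Levels $k\ge2$ are *sociable*: they believe that each predecessor has level $j<k$ with probability $\pi_j/\Pi_k$, and they update by Bayes' rule. Let

$$b^\omega=\pi_0/2+\pi_1x_\omega,\qquad \Delta=b^L-b^R>0.$$

### 2.2 The Individual Decision Problem

Let $\ell_{k,t}$ be the log likelihood ratio that sociable level $k$ assigns to the history before period $t$, so $\ell_{k,1}=0$. She chooses $L$ when $\ell_{k,t}+Z\ge0$. She can compute the beliefs of all lower levels, and thinks that in state $\omega$ action $L$ has probability

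$$p^\omega_{k,t}=\frac1{\Pi_k}\Big(b^\omega+\sum_{2\le j<k}\pi_jG^\omega(\ell_{j,t})\Big).$$

Thus $\ell_{k,t}$ changes by $\log(p^L_{k,t}/p^R_{k,t})$ after $L$ and by $\log((1-p^L_{k,t})/(1-p^R_{k,t}))$ after $R$.

Throughout, the true state is $R$. The true conditional probability of an error in period $t$ is

$$\psi_t=b^R+\sum_{j\ge2}\pi_jG^R(\ell_{j,t}).$$

Because $\pi_1>0$, all these probabilities are uniformly bounded away from 0 and 1. Every finite history therefore has positive probability, and increments are bounded uniformly in $k$ and $t$. Also $p^L_{k,t}-p^R_{k,t}\ge\Delta$, so each action moves $\ell_{k,t}$ by at least $\Delta$ in its own direction. In particular, beliefs cannot have interior limits.

## 3 Learning Dynamics

### 3.1 The Likelihood Ratio

Let $w(u)=1/(u(1-u))$. For $0<p<q<1$ define

$$\theta(p,q)=\frac{\int_p^q u\,w(u)\,du}{\int_p^q w(u)\,du}=\frac{\log\frac{1-p}{1-q}}{\log\frac qp+\log\frac{1-p}{1-q}} .$$

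This is the frequency of $L$ that fits the hypotheses $p$ and $q$ equally well. Put $\theta_{k,t}=\theta(p^R_{k,t},p^L_{k,t})$. The true conditional expectation of the increment of $\ell_{k,t}$, its *drift*, is

$$\gamma_{k,t}=\int_{p^R_{k,t}}^{p^L_{k,t}}(\psi_t-u)\,w(u)\,du=W_{k,t}\,(\psi_t-\theta_{k,t}),\tag{1}$$

where $W_{k,t}$ is uniformly bounded and at least $4\Delta$.

**Lemma 1.** *The function $\theta$ has the following properties.*

1. *It is strictly increasing in each argument, $p<\theta(p,q)<q$, and $\theta(p,1-p)=1/2$.*
2. *$\theta(p+v,q+v)\ge\theta(p,q)+v$ for $0\le v<1-q$.*
3. *$\theta(p,q)-p\ge\frac{q-p}2\cdot\frac{p(1-q)}{q(1-p)}$.*

*Proof.* The number $\theta(p,q)$ is the mean of the density proportional to $w$ on $[p,q]$, which gives part 1. Since $\log w$ is convex, $w(u+v)/w(u)$ is nondecreasing in $u$. Reweighting by this ratio weakly raises the mean, which gives part 2. Part 3 follows from $1/(q(1-p))\le w\le1/(p(1-q))$ on $[p,q]$. □

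Suppose that the sociable levels below $k$ are all certain, and that a mass $A$ of them is wrong. Then the threshold of level $k$ is

$$\theta_k(A)=\theta\Big(\frac{b^R+A}{\Pi_k},\frac{b^L+A}{\Pi_k}\Big).$$

Define the *tolerance* of level $k$ as

$$c_k=\theta_k(0)-b^R .$$

By Lemma 1,

$$c_k\ge c_\infty:=\theta(b^R,b^L)-b^R>0,\qquad \theta_k(A)\ge b^R+A+c_k.\tag{2}$$

### 3.2 Main Results

A sociable level *learns* if $\ell_{k,t}\to-\infty$ and *mislearns* if $\ell_{k,t}\to+\infty$. Learning is *complete* if almost surely every sociable level learns.

An *outcome* is a sequence $s=(s_k)_{k\ge2}$ of zeros and ones. It is *attainable* if, with positive probability, the levels with $s_k=1$ mislearn and the others learn. On that event $\psi_t$ converges to the *error rate*

$$f(s)=b^R+\sum_{k\ge2}\pi_ks_k .$$

Write $A_k=A_k(s)=\sum_{2\le j<k}\pi_js_j$.

**Definition 1 (Rounding).** *An outcome $s$ is a* rounding *of $f$ if, for every $k$, $s_k=1$ when $f>\theta_k(A_k)$ and $s_k=0$ when $f<\theta_k(A_k)$. The rounding is* strict *if equality never holds.*

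Since $A_k$ depends only on earlier digits, a rounding is computed from the bottom up.

**Theorem 1.** *Every attainable outcome $s$ is a rounding of $f(s)$. Every outcome $s$ that is a strict rounding of $f(s)$ is attainable.*

Digits above the last mistaken level never need checking. Indeed,

$$s_j=0\text{ for all }j\ge k\quad\Longrightarrow\quad f(s)=b^R+A_k<\theta_k(A_k).\tag{3}$$

In particular, correct learning is always attainable. The next result also covers paths on which beliefs do not converge.

**Theorem 2.**

1. *Almost surely, either every sociable level learns or there is a highest level $k$ that does not. In the second case, level $k$ mislearns, $\pi_k>c_k$, and $\liminf_t\psi_t\le h_k$.*
2. *If $\pi_k\le c_k$ for all $k\ge2$, then learning is complete.*
3. *Suppose that $\pi_2\ge\pi_3\ge\cdots$ and that $\pi_k\neq c_k$ for all $k\ge2$. Then learning is complete if and only if $\pi_k<c_k$ for all $k\ge2$. Otherwise, with positive probability the lowest level that violates this inequality mislearns and all other sociable levels learn.*

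Level $k$ misjudges the type distribution by $T_k$ in total variation, yet the test involves only $\pi_k$. Once the higher levels have learned, overlooking them can only push level $k$ toward the truth. The remaining danger is that it mistakes its own members' errors for evidence.

For example, make $\pi_0$ and $\pi_1$ tiny and divide the rest of the population into levels of share at most $c_\infty$. About half of all agents then overlook at least half of the population, and learning is still complete.

The order of the shares matters for necessity. Take a symmetric signal of accuracy $0.9$ and shares $(\pi_0,\dots,\pi_3)=(0,0.01,0.48,0.51)$. Level 2 passes the test and level 3 fails it. If learning were incomplete, level 3 would mislearn with positive probability. On that event $\liminf\psi_t>1/2$, so level 2 would also mislearn. But $f(1,1)=0.991<0.992<\theta_3(0.48)$, contradicting Theorem 1.

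### 3.3 Proofs of Theorems 1 and 2

The proofs use three further lemmas. Lemma 2 bounds a level's drift without reference to the beliefs below it. Lemma 3 is a standard escape estimate. Lemma 4 shows that the highest level that fails to learn cannot oscillate. Lemmas 3 and 4 are proved in Appendix A.1.

Let $\varepsilon_{k,t}=\sum_{j>k}\pi_jG^R(\ell_{j,t})$. Let $E_k$ be the event that all levels above $k$ learn and $\sum_t\varepsilon_{k,t}<\infty$.

**Lemma 2.** *After every history,*

$$\psi_t-\theta_{k,t}\le\pi_kG^R(\ell_{k,t})+\varepsilon_{k,t}-c_k.\tag{4}$$

*If $T_{N+1}<c_\infty$, then $E_N$ has probability one.*

*Proof.* Let $A=\sum_{2\le j<k}\pi_jG^R(\ell_{j,t})$. Since $G^L\ge G^R$, we have $\theta_{k,t}\ge\theta_k(A)$. Now (2) gives (4).

Every level $j>N$ then has drift at most $-\nu$, where $\nu=4\Delta(c_\infty-T_{N+1})$. By Azuma's inequality, $P(\ell_{j,t}>-\nu(t-1)/2)$ decays exponentially in $t$, uniformly in $j$. These levels therefore learn. Since $G^R(\ell)\le e^\ell$, the expectation of $\varepsilon_{N,t}$ also decays exponentially. □

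When $K$ is finite, one can take $N=K$.

**Lemma 3.** *Let $X^1,\dots,X^n$ be adapted processes with increments bounded by $B$, and let $\sigma$ be a stopping time. Suppose that each has drift at least $\nu>0$ whenever $t_0\le t<\sigma$ and $\min_iX^i_t\ge M$. There is an $M'$, depending only on $(n,B,\nu,M)$, with the following property. If $\min_iX^i_{t_0}\ge M'$, then with conditional probability at least $1/2$,*

$$\min_iX^i_t\ge M+\nu(t-t_0)/2\qquad\text{for all }t_0\le t\le\sigma .$$

**Lemma 4.** *Almost surely on $E_k$, either level $k$ mislearns or $E_{k-1}$ occurs.*

*Proof of Theorem 1.* Write $f=f(s)$. If $s$ occurs, then $\gamma_{k,t}$ converges to a positive multiple of $f-\theta_k(A_k)$. By the strong law for bounded martingale differences, $\ell_{k,t}/t$ has the same limit. Hence $s$ is a rounding of $f$.

Conversely, let the rounding be strict. By (2), $f-\theta_k(A_k)\le T_k-c_\infty$. So $\mu=\inf_k|f-\theta_k(A_k)|$ is positive even if $K=\infty$. Choose $N$ with $T_{N+1}<\min(\mu/3,c_\infty)$. Levels above $N$ have $s_k=0$, and they learn almost surely by Lemma 2.

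For $2\le k\le N$ put $X^k_t=(2s_k-1)\ell_{k,t}$. If all of these exceed a large constant $M$, then $|\psi_t-f|<\mu/2$ and $|\theta_{k,t}-\theta_k(A_k)|<\mu/4$. By (1), each $X^k$ then has drift at least $\Delta\mu$. Lemma 3 with $\sigma=\infty$ reduces the claim to finding a finite history after which all $X^k$ exceed $M'$.

Take any deterministic action sequence in which the frequency of $L$ tends to $f$. Suppose that $X^j_t\to\infty$ along it for $2\le j<k$. Then $p^\omega_{k,t}\to(b^\omega+A_k)/\Pi_k$, so $\ell_{k,t}/t$ tends to a positive multiple of $f-\theta_k(A_k)$. Thus $X^k_t\to\infty$. By induction, a long enough initial segment is the required history. □

*Proof of Theorem 2.* Start from Lemma 2 and apply Lemma 4 downward. Almost surely, either all sociable levels learn, or for some $k$ the event $E_k$ occurs and level $k$ mislearns.

A martingale with bounded increments almost surely does not tend to $+\infty$ (Durrett 2019, Theorem 4.3.1). In the second case, therefore, $\sum_t\max(\gamma_{k,t},0)=\infty$. If $\pi_k\le c_k$, this would contradict (1), (4) and $\sum_t\varepsilon_{k,t}<\infty$. So $\pi_k>c_k$.

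Moreover, $\gamma_{k,t}>0$ infinitely often. At those dates $p^R_{k,t}<\psi_t$, and so

$$\psi_t\le\Pi_kp^R_{k,t}+\pi_k+\varepsilon_{k,t}\le\Pi_k\psi_t+\pi_k+\varepsilon_{k,t}.$$

Rearranging gives $\liminf\psi_t\le h_k$. This proves part 1, and part 2 follows.

For part 3, let $k$ be the lowest level with $\pi_k>c_k$, and let $s$ have its only one at $k$. For $j\le k$ we have $f(s)-\theta_j(0)=\pi_k-c_j$. This is positive for $j=k$, and at most $\pi_j-c_j<0$ for $j<k$. By (3) and Theorem 1, $s$ is attainable. □

## 4 Applications

### 4.1 Equal Shares

**Set-up.** Let $K<\infty$, $\pi_0=0$ and $\pi_1=\dots=\pi_K=1/K$. The signal is symmetric with accuracy $x$. The case $K=3$ is the example of Bohren and Hauser (2017) at their parameter value $p=1/2$.

**Theorem 3.** *For all $x\in(1/2,1)$ outside a countable set, and every $K\geq2$, there is an integer $m^*\ge\lfloor K/2\rfloor$ such that:*

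1. *For each $m=0,\dots,m^*$ there is exactly one attainable outcome with $m$ mistaken levels, and there are no other attainable outcomes.*
2. *That outcome has error rate $f_m=(m+1-x)/K$. For every $k$, the number of mistaken levels among $2,\dots,k$ differs from $(k-1)f_m$ by less than one.*
3. *As $K\to\infty$, $m^*/K\to3/2-x$.*

**Intuition and Discussion.** A mistaken level gives the next level an explanation for the errors that it sees, which protects that level. A run of correct levels leaves the errors unexplained, and eventually some level reads them as evidence. For $K=8$ and $x$ near $3/4$, the outcome with three mistaken levels has levels 3, 5 and 8 wrong. The outcome with four has levels 2, 4, 6 and 8 wrong. The reversal between levels 2 and 3 thus recurs throughout the hierarchy. In every attainable outcome of a long hierarchy, the upper half is wrong about as often as the lower half.

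### 4.2 Poisson Shares

**Set-up.** Let $\pi_k=e^{-\tau}\tau^k/k!$ for $k\ge0$.

**Asymptotic Learning.** For $\tau\le3$, shares are nonincreasing from level 2 on, so the test in Theorem 2 is exact apart from ties. Consider $\tau=1.5$, the benchmark of Camerer, Ho, and Chong (2004), with a symmetric signal. Then $\pi_2\approx0.251$, $\pi_3\approx0.1255$ and $\pi_4\approx0.047$.

- At accuracy $0.7$, we have $c_2\approx0.288$, $c_3\approx0.1296$ and $c_\infty\approx0.064$. Learning is complete.
- At accuracy $2/3$, we have $c_2\approx0.277$ and $c_3\approx0.1195$. With positive probability, level 3 alone mislearns.

Deep hierarchies have many more outcomes.

**Theorem 4.** *Fix any signal distribution as in Section 2.1, and let $\tau\to\infty$.*

1. *For every $\epsilon>0$ and all large $\tau$, almost surely every level $k\ge e\tau$ learns and $\liminf_t\psi_t\le1-1/e+\epsilon$.*
2. *The set of error rates of attainable outcomes converges in Hausdorff distance to $[0,1-1/e]$.*
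3. *The number of attainable outcomes is $(2^e/e+o(1))^\tau$.*

**Intuition and Discussion.** The highest mistaken level must be large enough to outweigh the information supplied by level 1. This confines it to $k<e\tau$. It stays wrong only if the people it overlooks err more often than the population as a whole. They err at rate $h_k\approx1-\tau/k$, which gives the bound $1-1/e$.

The harder part is to show that rates throughout the interval can be approached. The rounding map is discontinuous and need not be monotone. Its fixed points must be constructed with exponential precision across a number of levels proportional to $\tau$.

The count comes from two ranges of levels. Those below $2\tau$ resolve the error rate to a precision of about $(e/4)^\tau$. When the rate is near $1/2$, almost all levels between $2\tau$ and $e\tau$ can then be right or wrong in any combination. The product is $(4/e)^\tau2^{(e-2)\tau}=(2^e/e)^\tau$.

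## 5 Conclusion

A cognitive hierarchy learns when its levels are small relative to the supply of independent information. Correct beliefs then spread from the top down, however misspecified the lower levels are. Otherwise the hierarchy can reproduce its own errors, and a deep Poisson hierarchy can do so at approximately any rate up to $1-1/e$. I have not determined the probabilities of these outcomes, or whether the beliefs of lower levels must converge when the test in Theorem 2 fails.

## A Appendix

### A.1 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Start the martingale part of each $X^i$ at zero in period $t_0$. Its increments are bounded by $2B$. By Azuma's inequality, the probability that one of these martingales is below $-(M'-M)-\nu u/2$ after $u$ steps, for some $u$, is at most

$$n\sum_{u\ge1}\exp\Big(-\frac{(M'-M+\nu u/2)^2}{8B^2u}\Big).$$

This is below $1/2$ for large $M'$. Off that event, the claim follows by induction on $t$. □

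**Proof of Lemma 4.** Choose $M$ with $e^{-M}\le c_k/4$. By (1) and (4), $\gamma_{k,t}\le-2\Delta c_k$ whenever $\ell_{k,t}\le-M$ and $\varepsilon_{k,t}\le c_k/4$. Let $\sigma_n$ be the first $t\ge n$ with $\varepsilon_{k,t}>c_k/4$, and let

$$D_n=\{\sigma_n<\infty\}\cup\{\limsup_t\ell_{k,t}/t<0\}.$$

Suppose that $t\ge n$ and $\ell_{k,t}\le C$. A run of $R$ actions, whose length depends only on $C$, brings $\ell_k$ below the value $-M'$ given by Lemma 3. Applying that lemma to $-\ell_k$ shows that the conditional probability of $D_n$ at date $t$ is at least some $\rho(C)>0$.

By Lévy's zero–one law, these conditional probabilities converge to the indicator of $D_n$. So every $D_n$ occurs almost surely on $\{\liminf_t\ell_{k,t}<\infty\}$. On $E_k$, some $\sigma_n$ is infinite. Hence, unless level $k$ mislearns, $\limsup_t\ell_{k,t}/t<0$. Then $\sum_tG^R(\ell_{k,t})<\infty$, and $E_{k-1}$ occurs. □

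### A.2 Proof of Theorem 3

If $j$ levels below it are wrong, level $n+1$ has threshold

$$\xi_{n,j}=\theta\Big(\frac{j+1-x}n,\frac{j+x}n\Big)=\frac{j+\eta_{n,j}}n,\qquad \eta_{n,j}\in(1-x,x),\quad 0\le j<n.$$

Set $\xi_{n,-1}=0$ and $\xi_{n,n}=1$. As a function of $x$, each $\xi_{n,j}$ extends analytically to $(0,1)$ and is symmetric about $1/2$, whereas $f_m$ is not symmetric. So ties $f_m=\xi_{n,j}$ occur for only countably many $x$. Exclude these values.

Round $f=f_m$, and let $M_n$ be the number of ones among levels $2,\dots,n+1$. I claim that

$$\xi_{n,M_n-1}<f<\xi_{n,M_n}.\tag{5}$$

This holds for $n=0$. Suppose that it holds for $n$, with $M_n=j$. Monotonicity of $\theta$ gives

$$\xi_{n+1,j-1}\le\xi_{n,j-1}<f<\xi_{n,j}\le\xi_{n+1,j+1}.$$

The next digit compares $f$ with $\xi_{n+1,j}$, so (5) holds for $n+1$. It follows from (5) that $|M_n-nf|<1$, as required in part 2.

By Theorem 1, the only candidate with $m$ ones is the rounding of $f_m$. By (5), it has $m$ ones exactly when $\xi_{K-1,m-1}<f_m<\xi_{K-1,m}$. The second inequality always holds, and the first holds for $m=0$. For $m\ge1$, raising $m$ by one raises $f_m$ by $1/K$. It raises $\xi_{K-1,m-1}$ by at least $1/(K-1)$, by part 2 of Lemma 1. So the first inequality holds on an initial segment $0,\dots,m^*$, which proves part 1.

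For $m\ge1$ that inequality is equivalent to

$$f_m<2-x-\eta_{K-1,m-1}.$$

If $m\le K/2$, then parts 1 and 2 of Lemma 1 give $\eta_{K-1,m-1}\le1/2$, while $f_m<3/2-x$. Hence $m^*\ge\lfloor K/2\rfloor$. If $m/K$ tends to a limit in $(0,1)$, then $w$ is asymptotically constant on the interval defining the threshold, so $\eta_{K-1,m-1}\to1/2$. Part 3 follows. □

### A.3 Proof of Theorem 4

**Preliminaries.** Let $\alpha=\pi_0+\pi_1=(1+\tau)e^{-\tau}$ and $H(u)=u\log u-u+1$. The function $H$ is below 1 on $(0,e)$ and increasing on $[1,\infty)$. I use four facts about Poisson shares.

- **(P1)** $\log\pi_k=-\tau H(k/\tau)+O(\log\tau)$ for $k\le3\tau$. In particular, $\alpha/\pi_k$ is exponentially small when $k/\tau$ stays in a compact subset of $(0,e)$.
- **(P2)** $h_k$ is increasing in $k$, and $h_k=1-\tau/k+O(1/\tau)$ when $k/\tau$ stays in a compact subset of $(1,\infty)$.
- **(P3)** $\pi_{k+i}/\pi_k=(\tau/k)^i+o(1)$ when $i$ is bounded and $k/\tau$ is bounded away from zero.
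- **(P4)** $\pi_k/\Pi_k\ge1/\tau$ for $2\le k\le\tau$.

Fact (P1) is Stirling's formula. The others follow from $\pi_{k+1}/\pi_k=\tau/(k+1)$. For (P2), use $1/h_k=\sum_{i\ge0}\prod_{j=1}^i\tau/(k+j)$.

A *threshold system* assigns to every word $(s_2,\dots,s_{k-1})$ a number $\vartheta_k$ with $0<\Pi_k\vartheta_k-A_k<\alpha$. The true thresholds $\theta_k(A_k)$ form such a system. So does their *mirror*, which assigns $1-\theta_k(A_k(s))$ to the complementary word $1-s$.

A word *fits* $f$ if $f>\vartheta_k$ at each of its ones and $f<\vartheta_k$ at each of its zeros. Define

$$y_k(f)=\Pi_kf-A_k=f-A_k-fT_k .$$

Then

$$y_k(f)\ge\alpha\ \Rightarrow\ f>\vartheta_k,\qquad y_k(f)\le0\ \Rightarrow\ f<\vartheta_k.\tag{6}$$

The next lemma shows that nearby levels rarely have nearly equal thresholds. Fix an integer $m\ge1$ and $\delta\in(0,1)$. Given $g\in(0,1)$, consider the polynomials

$$Q(u)=\sum_{i=0}^{d-1}(g-z_i)u^{d-1-i},\qquad 1\le d\le m,\quad z\in\{0,1\}^d.\tag{7}$$

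Call a level $k\le2\tau$ *regular* if $k/\tau$ is at distance at least $\delta$ from zero and from every complex root of these polynomials. At most $C_m(\delta\tau+1)$ levels $k\le 2\tau$ are irregular, where $C_m$ depends only on $m$.

**Lemma 5.** *Fix $m$, $\delta$ and $\zeta\in(0,1)$, and let $\rho=\zeta(\delta/2)^m/2$. For all large $\tau$, the following holds for every $g$, threshold system and word. If $k$ is regular, $|g-s_k|\ge\zeta$, $1\le d\le m$ and $|\vartheta_{k+d}-g|\le1/\tau$, then*

$$|\vartheta_k-\vartheta_{k+d}|\ge\rho\,\pi_k/\Pi_k .$$

*Proof.* Let $f=\vartheta_{k+d}$ and $u=k/\tau$. We have $y_{j+1}(f)=y_j(f)+\pi_j(f-s_j)$, and both $y_k(\vartheta_k)$ and $y_{k+d}(f)$ lie in $(0,\alpha)$. By (P1) and (P3),

$$\Pi_k(\vartheta_k-f)=\sum_{i<d}\pi_{k+i}(f-s_{k+i})+O(\alpha)=\pi_k\big(u^{1-d}Q(u)+o(1)\big),$$

where $Q$ has $z_i=s_{k+i}$ and the error is uniform. Factoring $Q$ gives $|Q(u)|\ge\zeta\delta^{d-1}$. Since $u\le2$, the claim follows. □

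The main construction finds a word that fits its own total mass, with room to spare. Fix a transcendental $g\in(0,1/2)$, let $r=1-g$, and let $n$ be the least level with $h_n\ge g+3/\tau$. By (P2), $n=\tau/r+O(1)$ and $h_n=g+O(1/\tau)$.

**Lemma 6.** *For every sufficiently small $\kappa>0$ there is an $N$ such that the following holds for all large $\tau$. For every threshold system and every open interval $I\subset(g-1/\tau,g+1/\tau)$ of length $\pi_ne^{\kappa n}$, there is a word $(s_2,\dots,s_{n+N-1})$ such that every $f$ with $|f-A_{n+N}|\le\pi_n/\tau^2$ lies in $I$ and is fitted by the word.*

*Proof. Step 1: some word fits a long interval.* For $\tau\le k\le n$,

$$\log\frac{\pi_k}{\pi_n}=\sum_{j=k+1}^n\log\frac j\tau\ge\frac{n-k}2\log\frac{n+\tau}{2\tau}.$$

Together with (P1) and (P4), this shows that for small $\kappa$ and large $\tau$,

$$\pi_ne^{\kappa n}\le1/\tau,\qquad \pi_ne^{\kappa(n-k)}\le\pi_k/\Pi_k\quad(2\le k\le n).\tag{8}$$

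Choose $m$ with $2^{1/m}\le e^{\kappa/2}$. No polynomial in (7) vanishes at $1/r$, because $r^{d-1}Q(1/r)=1-r^d-\sum_{i<d}z_ir^i$ and $r$ is transcendental. Hence there is an $\epsilon>0$ such that, for all small $\delta$ and large $\tau$, every level in $[n-\epsilon\tau,n]$ is regular. Take $\delta$ so small that also $2^{C_m(\delta\tau+1)}\le e^{\kappa\epsilon\tau/2}$ for large $\tau$. The number $J_k$ of irregular levels in $[k,n]$ then satisfies

$$2^{J_k}\le e^{\kappa(n-k)/2}\qquad(2\le k\le n).\tag{9}$$

Set $I_2=I$, and construct digits and nested open intervals as follows. If $\vartheta_k\notin I_k$, let $I_{k+1}=I_k$. Otherwise, *cut* $I_k$ at $\vartheta_k$ and let $I_{k+1}$ be a longer of the two parts. In both cases let $s_k=1$ if $I_{k+1}$ lies above $\vartheta_k$, and $s_k=0$ otherwise. The word $(s_2,\dots,s_{n-1})$ fits every point of $I_n$.

Take $\rho$ from Lemma 5 with $\zeta=g$, and put $\beta_k=\rho\pi_ne^{\kappa(n-k)}$. Let $k_0\le n$ be the last index with $|I_{k_0}|\ge\beta_{k_0}$. It exists because $|I_2|\ge\beta_2$.

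By (8) and Lemma 5, a cut at a regular level $k>k_0$ is followed by no cut in the next $m$ levels, since both thresholds would lie in $I_k$. So there are at most $2+J_{k_0}+(n-k_0)/m$ cuts from level $k_0$ on. Each keeps at least half of the interval. By (9),

$$|I_n|\ge\tfrac14\beta_{k_0}e^{-\kappa(n-k_0)}=\rho\pi_n/4.\tag{10}$$

*Step 2: the remaining levels can reach its midpoint.* I claim that every $f\in I_n$ satisfies

$$-O(\pi_n/\tau)\le f-A_n\le T_n+\alpha.\tag{11}$$

The lower bound is immediate if the word has no ones. Otherwise, let $j$ be the position of its last one. Then $y_j(f)>0$ and $A_n=A_j+\pi_j$, so $f-A_n>T_j(f-h_j)$. If this bound is negative, then $h_j>g-1/\tau$. In that case (P2) gives $j=n-O(1)$, so $T_j=O(\pi_n)$ and $h_j-f=O(1/\tau)$.

The upper bound is immediate if the word has no zeros, since then $A_n=1-T_n-\alpha$. Otherwise, let $j$ be the position of its last zero. Then $y_j(f)<\alpha$ and $A_n=A_j+T_{j+1}-T_n$. So

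$$f-A_n<T_n+\alpha-T_j(1-h_j-f)\le T_n+\alpha,$$

because $h_j$ and $f$ are both below $1/2$.

By (10) and (11), the midpoint $f_0$ of $I_n$ satisfies $0\le f_0-A_n\le T_n$ for large $\tau$.

*Step 3: finish greedily.* Since $T_{n+N}/\pi_n\to r^N/g$, we can fix $N$ so that $T_{n+N}\le\rho\pi_n/16$ for large $\tau$. For $n\le j<n+N$, set $s_j=1$ if and only if $f_0-A_j\ge\pi_j$. Here $h_j<1/2$, so $\pi_j\le T_{j+1}$, and the inequalities $0\le f_0-A_j\le T_j$ are preserved. Thus $A=A_{n+N}$ is within $\rho\pi_n/16$ of $f_0$. By (10), every $f$ with $|f-A|\le\pi_n/\tau^2$ lies in $I_n$.

It remains to check the new digits for such an $f$. If $s_j=1$, then

$$y_j(f)\ge T_j(h_j-f)-\pi_n/\tau^2\ge2T_j/\tau-\pi_n/\tau^2\ge\alpha .$$

If $s_j=0$, then $A-A_j\le f_0-A_j<\pi_j$. By (P3),

$$\frac{A-A_j}{\pi_j}=\sum_{1\le i<n+N-j}s_{j+i}r^i+o(1).$$

The sum takes finitely many values, and none equals 1 because $r$ is transcendental. So the ratio stays below 1 by a fixed margin. Since $fT_j/\pi_j=f/h_j\to1$, we get $y_j(f)<0$. By (6), the word fits $f$. □

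**Part 1.** Part 3 of Lemma 1 gives $c_\infty\ge C\tau e^{-\tau}$ for large $\tau$, where $C>0$ depends only on the signal. For $k\ge e\tau$,

$$\pi_k\le e^{-\tau}(e\tau/k)^k\le e^{-\tau}<c_\infty .$$

By Theorem 2, the highest level that fails to learn, if there is one, lies below $e\tau$. Then $\liminf\psi_t\le h_{\lceil e\tau\rceil}=1-1/e+o(1)$. If all sociable levels learn, then $\psi_t\to b^R=o(1)$.

**Part 2.** By part 1, it suffices to approximate a dense set of targets in $(0,1-1/e)$. Let $k_1=n+N$. By (P1) and (P2), both $\alpha$ and $T_{\lfloor v\tau\rfloor}$, for any fixed $v\in(2,e)$, are $o(\pi_n/\tau^2)$.

*Targets below $1/2$.* Apply Lemma 6 to the true thresholds, and extend the word by zeros. Its error rate $f=b^R+A_{k_1}$ is within $\alpha$ of $A_{k_1}$. By Lemma 6 and (3), the outcome is a strict rounding of $f$. It is therefore attainable, and $|f-g|<1/\tau$.

*Targets above $1/2$.* Let the target be $1-g$, with $g\in(1/e,1/2)$ transcendental. Apply Lemma 6 to the mirror system and complement the resulting word. Under the true thresholds, the new word fits every number within $\pi_n/\tau^2$ of $A_{k_1}+T_{k_1}+\alpha$. All these numbers are within $1/\tau$ of $1-g$.

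Choose $v\in(1/g,e)$ and let $k_2=\lfloor v\tau\rfloor$. Extend the word by ones through level $k_2$ and by zeros afterward. The error rate is

$$f=b^R+A_{k_1}+T_{k_1}-T_{k_2+1},$$

so the digits below $k_1$ fit $f$. For $k_1\le j\le k_2$,

$$y_j(f)=b^R+(1-f)T_j-T_{k_2+1}\ge T_{k_2}(h_{k_2}-f)\ge\alpha .$$

The last step uses $h_{k_2}-f\to g-1/v>0$ and $v<e$. By (6), (3) and Theorem 1, the outcome is attainable.

**Part 3, lower bound.** Take a transcendental $g\in(1/e,1/2)$ and numbers $1/g<v<v'<e$. Apply Lemma 6 to the true thresholds. Extend the word by *arbitrary* digits at the levels in $[v\tau,v'\tau]$, and by zeros elsewhere. The error rate $f$ is within $o(\pi_n/\tau^2)$ of $A_{k_1}$. So $f\in I$, and the digits below $k_1$ fit $f$. For $k_1\le j\le v'\tau$,

$$y_j(f)=b^R+\sum_{i\ge j}\pi_is_i-fT_j .$$

If $s_j=1$, this is at least $T_j(h_j-f)$. That exceeds $\alpha$, because $h_j\ge1-1/v-o(1)$, $1-1/v>g$ and $v'<e$.

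If $s_j=0$, let $j'=\max(j,\lceil v\tau\rceil-1)$. The sum is at most

$$T_{j'+1}=(1-h_{j'})T_{j'}\le(1/v+o(1))T_j .$$

Since $1/v<g$ and $b^R=o(T_j)$, we get $y_j(f)<0$. So every such extension is attainable.

There are $\lfloor2/(\tau\pi_ne^{\kappa n})\rfloor$ disjoint choices of $I$, and outcomes from different choices have different error rates. The number $\mathcal N_\tau$ of attainable outcomes therefore satisfies

$$\liminf_{\tau\to\infty}\frac{\log\mathcal N_\tau}\tau\ge H(1/r)-\kappa/r+(v'-v)\log2 .$$

Let $\kappa\to0$, $v\to1/g$ and $v'\to e$, and then let $g\to1/2$. The right side tends to $H(2)+(e-2)\log2=e\log2-1$.

**Part 3, upper bound.** Now let $n=\lfloor2\tau\rfloor$. By part 1 and Theorem 1, for large $\tau$ every attainable outcome is a rounding of some $f\le0.65$, and has only zeros from level $e\tau$ on. Cover $[0,0.65]$ by $O(\tau/\pi_n)$ closed intervals of length $\pi_n/\tau$ with midpoints in $(0,2/3)$. Fix one interval $I$, with midpoint $g$.

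In a rounding of a point of $I$, *mark* level $k\le n$ if $\theta_k(A_k)\in I$ and $s_k=1$. The marks determine $(s_2,\dots,s_n)$ inductively. A threshold outside $I$ forces the digit, and for a threshold in $I$ the digit is one exactly when the level is marked.

For large $\tau$ we have $\pi_k/\Pi_k\ge\pi_n$ for all $2\le k\le n$. By Lemma 5 with $\zeta=1/3$, a marked regular level is therefore followed by no mark in the next $m$ levels. So there are at most $2\tau/m+1+C_m(\delta\tau+1)$ marks.

Taking $m$ large and then $\delta$ small makes this an arbitrarily small fraction of $\tau$. For any $\epsilon>0$, there are thus at most $e^{\epsilon\tau}$ possible sets of marks when $\tau$ is large. The levels between $n$ and $e\tau$ contribute at most $2^{(e-2)\tau+2}$ choices. Hence

$$\limsup_{\tau\to\infty}\frac{\log\mathcal N_\tau}\tau\le H(2)+\epsilon+(e-2)\log2=e\log2-1+\epsilon .$$

Since $\epsilon$ is arbitrary, the two bounds agree. □

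## References

Balinski, M. L. and H. P. Young (1982): *Fair Representation*, Yale University Press.

Bohren, J. A. (2016): "Informational Herding with Model Misspecification," *Journal of Economic Theory*, 163, 222–247.

Bohren, J. A. and D. N. Hauser (2017): "Bounded Rationality and Learning: A Framework and a Robustness Result," working paper.

——— (2021): "Learning with Heterogeneous Misspecified Models: Characterization and Robustness," *Econometrica*, 89, 3025–3077.

Camerer, C. F., T.-H. Ho, and J.-K. Chong (2004): "A Cognitive Hierarchy Model of Games," *Quarterly Journal of Economics*, 119, 861–898.

Daubechies, I. and R. DeVore (2003): "Approximating a Bandlimited Function Using Very Coarsely Quantized Data: A Family of Stable Sigma-Delta Modulators of Arbitrary Order," *Annals of Mathematics*, 158, 679–710.

Durrett, R. (2019): *Probability: Theory and Examples*, 5th ed., Cambridge University Press.

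Esponda, I. and D. Pouzo (2016): "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica*, 84, 1093–1130.

Eyster, E. and M. Rabin (2010): "Naïve Herding in Rich-Information Settings," *American Economic Journal: Microeconomics*, 2, 221–243.

——— (2014): "Extensive Imitation Is Irrational and Harmful," *Quarterly Journal of Economics*, 129, 1861–1898.

Kübler, D. and G. Weizsäcker (2004): "Limited Depth of Reasoning and Failure of Cascade Formation in the Laboratory," *Review of Economic Studies*, 71, 425–441.

Lin, P.-H. (2022): "Cognitive Hierarchies in Multi-Stage Games of Incomplete Information: Theory and Experiment," arXiv:2208.11190.

Penczynski, S. (2017): "The Nature of Social Learning: Experimental Evidence," *European Economic Review*, 94, 148–165.

Rényi, A. (1957): "Representations for Real Numbers and Their Ergodic Properties," *Acta Mathematica Academiae Scientiarum Hungaricae*, 8, 477–493.

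Smith, L. and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.
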